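\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Non-uniqueness for expectations of power means]{Non-uniqueness of distributions with given expectations of complex power means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
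We ask whether the distribution of i.i.d.\ real random variables $X_j$ can be recovered from the expectations of the power means of $X_1+\alpha,\dots,X_n+\alpha$, when the sample size $n$ and the shift $\alpha$ in the upper half-plane are fixed and the power runs over $(-1,0)$.
The answer is negative for every $n\ge2$.
For $n\ge 3$ and any bounded interval, one and the same function of the power is realized by distributions arbitrarily close, in total variation, to every distribution on that interval.
Our examples have all moments of order less than $1/n$.
This order is optimal for such approximation: if a distribution has a finite moment of order $1/n$, then the distributions sharing its expectations form a weakly compact set.
For $n=2$ we give explicit non-Cauchy densities for which the expectation does not depend on the power.
\end{abstract}

\maketitle

\section{Introduction}

Recovering a distribution from a family of expectations is a basic problem of probability.
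Moments and characteristic functions depend linearly on the distribution.
Expectations of statistics of an independent and identically distributed (i.i.d.) sample depend on it non-linearly, but they can characterize it too.
For example, an integrable distribution is determined by the expected order statistics of samples of all sizes (Hoeffding \cite{Hoeffding}).
If the sample size is fixed, we need an infinite family of statistics of that one sample, and for heavy-tailed data we need them to stay integrable.

The {\it complex power means} form such a family.
Let $\alpha$ belong to the upper half-plane $\HH$, and let $X_1,\dots,X_n$ be i.i.d.\ with distribution $\mu$ on $\RR$.
We consider
\begin{equation}\label{eq:curve}
m_\mu(p):=E\left[\left(\frac1n\sum_{j=1}^n (X_j+\alpha)^p\right)^{1/p}\right],\qquad -1<p<0,
\end{equation}
and call $m_\mu$ the {\it expectation curve} of $\mu$.
Akaoka, Okamura and Otobe \cite{AOO} showed that it is constant for a Cauchy distribution, for each $n\ge2$.
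Okamura and Otobe \cite{OO} rederived this by fractional calculus, obtained the same invariance for the Poincar\'e distributions on $\HH$, and found a non-constant curve for the $t$-distribution with three degrees of freedom.
They also characterized distributions by fractional moments.
By \cite[Theorem 4.4 (ii)]{OO}, the almost sure limit of the power means as $n\to\infty$, namely $E[(X_1+\alpha)^p]^{1/p}$ for $-1<p<0$, determines $\mu$ without any moment assumption.
We show that this characterization cannot be carried over from $n=\infty$ to any finite $n$.

Two earlier results might suggest the opposite, at least for $n\ge3$.
Kuperberg \cite{Kuperberg} proved that the $p$-norms of finitely many vectors, as functions of $p$, satisfy no non-trivial linear relation.
Next, although the law of one ratio $X_1/X_2$ does not determine $\mu$ up to scale (Laha \cite{Laha}, Steck \cite{Steck}), the joint law of two ratios of three positive variables does so, if the characteristic function of $\log X_1$ has no zeros (Kotlarski \cite{Kotlarski}).
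We know of no earlier work on the injectivity of $\mu\mapsto m_\mu$.

Our main result, Theorem \ref{thm:main}, shows that injectivity fails in a strong sense.
Let $n\ge3$ and $R>0$.
Then there is a {\it single} function $m$ on $(-1,0)$ such that, for every distribution $\mu$ on $[-R,R]$ and every $\eps\in(0,1)$, some distribution $\nu$ on $\RR$ with integrable power means satisfies
\[ \nu\ge(1-\eps)\mu \qquad\text{and}\qquad m_\nu(p)=m(p)\ \text{ for every } p\in(-1,0). \]
The function $m$ depends neither on $\mu$ nor on $\eps$.
The distributions $\nu$ have finite moments of all orders less than $1/n$.
This order cannot be improved.
By Theorem \ref{thm:rigid}, if one distribution with a given curve has a finite moment of order $1/n$, then the set of all distributions with that curve is weakly compact, and this rules out the above approximation.

We explain the idea.
The expectation in \eqref{eq:curve} has degree $n$ in the measure and degree one in the data.
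If a measure is dilated by $e^L$ and its mass is multiplied by $e^{-L/n}$, then its own contribution is unchanged, while its mass tends to zero as $L\to\infty$.
So we try to cancel the differences between curves by adding remote pieces of small mass, and then to cancel the errors which these pieces create, and so on.
This scheme is modelled on Nash's construction of $C^1$ isometric embeddings \cite{Nash}.
The difficulty is that the interaction of a new piece with the old ones must be small in a norm strong enough to control the {\it cost of cancelling it}.
We express power means through a product of Gamma functions and prove that, for $n\ge3$, this kernel is continuous in such a norm outside a null set.
The interactions then disappear by the Riemann--Lebesgue lemma.

For $n=2$ we use a different construction, based on a Blaschke factor.
It produces non-Cauchy densities whose ratio to a given Cauchy density is uniformly close to $1$ and whose curve is the same constant.
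For $n\ge3$ we do not decide whether the curve determines a distribution which has a finite moment of order $1/n$.

Here is the plan of the paper.
Section \ref{sec:int} gives integral expressions for power means, and Section \ref{sec:kernel} establishes the continuity of their kernel.
The main construction is in Section \ref{sec:main}.
Section \ref{sec:rigid} treats the moment of order $1/n$, and Section \ref{sec:two} treats $n=2$.
In the Appendix we prove that the invariance for the Poincar\'e distribution fails for every $p>1$, which confirms the positive half of a numerical observation in \cite[Remark 5.6 (iii)]{OO}.

\subsection{Notation}

We fix an integer $n\ge2$ and a point $\alpha\in\HH=\{\Im z>0\}$.
Let $V:=\{\Re w>0\}$ and $W:=\{\Re w\ge\Im\alpha\}$.
Logarithms and powers take their principal values.
For $z=(z_1,\dots,z_n)$ we write $|z|:=(|z_1|,\dots,|z_n|)$ and
\[ M_p(z):=\left(\frac1n\sum_{j=1}^n z_j^p\right)^{1/p}\quad(p\ne0),\qquad M_0(z):=\prod_{j=1}^n z_j^{1/n}. \]
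The set of Borel probability measures on $K$ is $\cP(K)$.
For a finite positive measure $\sigma$ on $\CC$, let
\[ Q(\sigma):=\int\min_j|z_j|\,\sigma^{\otimes n}(dz)=\int_0^\infty\sigma(|w|>t)^n\,dt, \]
and let $\cP_n:=\{\mu\in\cP(\RR):Q(\mu)<\infty\}$.
For $\gamma\in\HH$, $P_\gamma$ is the Cauchy distribution with density $f_\gamma(x):=\Im\gamma/(\pi|x-\gamma|^2)$.
For real $\gamma$ we put $P_\gamma:=\delta_\gamma$.

Let $\Pi:=\{y\in\RR^n:y_1+\dots+y_n=0\}$, with the measure $dy:=dy_1\cdots dy_{n-1}$.
We put $\lambda(t):=1/n+it$ and $\lambda_j:=\lambda(y_j)$, so that $\sum_j\lambda_j=1$ on $\Pi$.
We write $\tilde g(t):=\int_\RR e^{ist}g(s)\,ds$.
For Schwartz functions $g_j$,
\begin{equation}\label{eq:parseval}
\int_\Pi\prod_{j=1}^n\tilde g_j(y_j)\,dy=(2\pi)^{n-1}\int_\RR\prod_{j=1}^n g_j(s)\,ds.
\end{equation}

\section{Integral expressions for power means}\label{sec:int}

We first determine when the expectation curve exists.

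\begin{Lem}\label{lem:size}
Let $-1<p<0$ and $z\in\HH^n$.
Then $M_p(z)\in\HH$, $M_p(z)=iM_p(-iz)$, and
\begin{gather}
M_p(|z|)\le|M_p(z)|\le\cos(\pi p/2)^{1/p}M_p(|z|),\label{eq:size1}\\
\min_j|z_j|\le M_p(|z|)\le\min\Big\{n^{-1/p}\min_j|z_j|,\ |M_0(z)|\Big\}.\label{eq:size2}
\end{gather}
\end{Lem}

\begin{proof}
The numbers $z_j^p$, and hence their mean $S$, lie in the convex sector $\{\pi p<\arg w<0\}$.
This gives the first two assertions.
Projecting onto the bisector of the sector, we have
$\cos(\pi p/2)M_p(|z|)^p\le|S|\le M_p(|z|)^p$, which is \eqref{eq:size1}.
The inequalities \eqref{eq:size2} are the usual ones for means of positive numbers.
\end{proof}

Thus the power mean in \eqref{eq:curve} is integrable for one, or for all, $p\in(-1,0)$ exactly when $\mu\in\cP_n$.
By \eqref{eq:size2}, a distribution with a finite moment of order $1/n$ belongs to $\cP_n$.
Since $t\,\mu(|x|>t)^n\le Q(\mu)$, each $\mu\in\cP_n$ has finite moments of all orders in $(0,1/n)$.

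The next lemma lets us work with measures on the half-plane $W$.
It is the Cauchy invariance of \cite{AOO}, applied to mixtures.

\begin{Lem}\label{lem:sweep}
Let $\sigma\in\cP(W)$ satisfy $Q(\sigma)<\infty$, and let $\nu_\sigma:=\int P_{iw-\alpha}\,\sigma(dw)$.
Then $\nu_\sigma\in\cP_n$ and
\[ m_{\nu_\sigma}(p)=i\int M_p\,d\sigma^{\otimes n},\qquad -1<p<0. \]
\end{Lem}

\begin{proof}
We have $P_\gamma(|x|>t)\le\min\{1,2|\gamma|/t\}$, and $|iw-\alpha|/|w|$ is bounded on $W$.
Hence, for some constant $c$,
\[ \nu_\sigma(|x|>t)\le c\int\min\{1,|w|/t\}\,\sigma(dw)=\frac ct\int_0^t\sigma(|w|>s)\,ds. \]
Hardy's inequality in $L^n(0,\infty)$ gives $Q(\nu_\sigma)<\infty$.

For $-1\le p<0$ and $z\in\HH^n$ we have $|\sum_j z_j^p|\ge|\Im z_k^p|$ for every $k$.
So $M_p$ is a bounded holomorphic function of each variable when the others are fixed.
The Poisson formula, used in each variable in turn, gives the value of the iterated integral
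\begin{equation}\label{eq:poisson}
\int\!\cdots\!\int M_p(x_1+\alpha,\dots,x_n+\alpha)\prod_jP_{\gamma_j}(dx_j)=M_p(\gamma_1+\alpha,\dots,\gamma_n+\alpha)
\end{equation}
for $\gamma_j\in\overline\HH$.
The assertion now follows from Fubini's theorem and Lemma \ref{lem:size}.
\end{proof}

It is convenient to use $a=-1/p\in(1,\infty)$ as the variable.
For $y\in\Pi$ we define a function $G_y$ on $(1,\infty)$ by
\[ G_y(a):=\frac{n^aa^{n-1}}{(2\pi)^{n-1}\Gamma(a)}\prod_{j=1}^n\Gamma(a\lambda_j). \]
By Stirling's formula, for fixed $a>1$ and $\theta<a\pi/2$,
\begin{equation}\label{eq:decay}
\sup_{y\in\Pi}|G_y(a)|e^{\theta\|y\|_1}<\infty,\qquad\text{where }\|y\|_1:=\sum_j|y_j|.
\end{equation}
The following is a form of the classical Mellin--Barnes formula.

\begin{Lem}\label{lem:MB}
For $a>1$ and $w\in V^n$,
\[ M_{-1/a}(w)=\int_\Pi G_y(a)\prod_{j=1}^n w_j^{\lambda_j}\,dy. \]
\end{Lem}

\begin{proof}
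Let $v_j:=w_j^{-1/a}\in V$ and $g_j(s):=\exp(s/n-v_je^{s/a})$.
Substituting $e^{s/a}$ as a new variable, we obtain
$\tilde g_j(t)=a\Gamma(a\lambda(t))w_j^{\lambda(t)}$ and $\int\prod_jg_j\,ds=a\Gamma(a)(\sum_jv_j)^{-a}$.
Now apply \eqref{eq:parseval}.
\end{proof}

\section{Continuity of the kernel}\label{sec:kernel}

In this section and the next, we assume that $n\ge3$.
To a first approximation, $G_y(a)$ depends on $y$ through $e^{-a\Phi(y)}$, where
\[ \Phi(y):=-\sum_{j=1}^n\lambda_j\log(n\lambda_j),\qquad y\in\Pi. \]
We will use that this is a holomorphic function of $\Phi(y)$ and that the range of $\Phi$ has interior points.
By differentiation, $\Phi(y)=\sum_j\phi(y_j)-i\sum_j\psi(y_j)$ on $\Pi$, where
\[ \phi(t):=\int_0^t\arctan(ns)\,ds,\qquad\psi(t):=\frac12\int_0^t\log(1+n^2s^2)\,ds. \]
The function $\phi$ is even and $\psi$ is odd.
Moreover $0\le\Re\Phi(y)\le\pi\|y\|_1/2$, and $\Re\Phi(y)\to\infty$ as $y\to\infty$.
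Let $\Omega$ be the interior of $\Phi(\Pi)$, and let
\[ \Pi_0:=\Phi^{-1}(\Omega),\qquad S_\eps:=\{y\in\Pi:|y_1|,|y_2|\ge1/\eps,\ |y_j|\le\eps\text{ for }j\ge3\}. \]

\begin{Lem}\label{lem:geometry}
(i) The set $\Pi_0$ is open, and $\Pi\setminus\Pi_0$ has measure zero.\\
(ii) $\Omega+t\subset\Omega$ for every $t\ge0$.\\
(iii) For every $R>0$ and $\eps\in(0,1)$ there is $x_0>0$ such that $\Phi(S_\eps)$ contains $\{u:\Re u\ge x_0,\ |\Im u|\le R\}$.
\end{Lem}

\begin{proof}
(i) Let $\theta_j:=\arctan(ny_j)$.
Then $(\phi'(y_j),\psi'(y_j))=(\theta_j,-\log\cos\theta_j)$.
These points lie on a strictly convex curve.
If the $y_j$ take at least three distinct values, the points are not collinear, so the differential of $\Phi:\Pi\to\CC$ has rank two at $y$.
Hence every such $y$ belongs to the open set $\Pi_0$.

(ii) The function $\Re\Phi$ increases strictly from $0$ to $\infty$ along each ray of $\Pi$.
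So, for $x>0$, the level set $\{\Re\Phi=x\}$ is homeomorphic to a sphere of dimension $n-2\ge1$.
It is connected and symmetric under $y\mapsto-y$.
Its image under $\Im\Phi$ is therefore an interval $[-J(x),J(x)]$, and it is enough to show that $J$ is non-decreasing.

At a point of the level set where $\Im\Phi=J(x)$, the rank of $\Phi$ is less than two.
By the proof of (i), this point has $k$ coordinates equal to $(n-k)t$ and $n-k$ coordinates equal to $-kt$, for some $0<k<n$ and $t>0$.
Along the ray of such points,
\[ \frac d{dt}\Im\Phi=k(n-k)\big(\psi'(kt)-\psi'((n-k)t)\big), \]
which does not change sign.
Hence $|\Im\Phi|$ is non-decreasing on the ray, and $J(x')\ge J(x)$ for $x'>x$.

(iii) Consider $y=(s,-s-\eta,\eta,0,\dots,0)\in S_\eps$ with $s\ge1+1/\eps$ and $|\eta|\le\eps$.
For large $x$, the equation $\phi(s)+\phi(s+\eta)+\phi(\eta)=x$ has a unique solution $s$ in this range.
The solution is continuous in $\eta$ and tends to infinity with $x$, uniformly in $\eta$.
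Since $\psi'(s)\to\infty$, the value $\Im\Phi(y)=\psi(s+\eta)-\psi(s)-\psi(\eta)$ tends to $\pm\infty$ at $\eta=\pm\eps$.
The intermediate value theorem finishes the proof.
\end{proof}

We fix $h\in(0,\pi/2)$, to be chosen in the proof of Theorem \ref{thm:main}, and put $\omega(y):=e^{-h\|y\|_1}$.

\begin{Def}
Let $\cE$ be the space of functions on $(1,\infty)$ of the form
\[ f(a)=\int_{\Pi_0}\frac{G_y(a)}{\omega(y)}\,\rho(dy), \]
where $\rho$ is a finite complex Borel measure on $\Pi_0$.
The norm $\|f\|$ is the infimum of the total variations of the measures $\rho$ which represent $f$.
\end{Def}

By \eqref{eq:decay}, the measures representing $0$ form a closed subspace.
Hence $\cE$ is a Banach space, and each evaluation $f\mapsto f(a)$ is continuous.
In particular, Bochner integrals in $\cE$ can be computed pointwise.
For $y\in\Pi_0$ we have $\|G_y\|\le\omega(y)$.

\begin{Prop}\label{prop:key}
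The map $y\mapsto G_y$ is continuous from $\Pi_0$ to $\cE$.
\end{Prop}

\begin{proof}
{\it Step 1.} We write $G_y$ as a superposition of exponentials.
Binet's first formula \cite[Section 12.31]{WW} states that, for $z\in V$,
\[ \Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z}\exp\left(\int_0^\infty e^{-zt}\Big(\frac12-\frac1t+\frac1{e^t-1}\Big)\frac{dt}t\right). \]
The function which multiplies $e^{-zt}$ equals $\sum_{k\ge1}2/(t^2+4\pi^2k^2)$.
Let
\[ b_\lambda(t):=\sum_{k\ge1}\frac{2\lambda}{t^2+4\pi^2k^2\lambda^2},\qquad\lambda\in V,\ t\ge0. \]
One of the numbers $2\pi k\lambda\pm it$ has modulus at least $2\pi k|\lambda|$, and the other has modulus at least $2\pi k\Re\lambda$.
So the $k$-th term is at most $1/(2\pi^2k^2\Re\lambda)$ in modulus, and $|b_\lambda(t)|\le1/(12\Re\lambda)$.
For $z=a\lambda$, the integral in Binet's formula equals $\int_0^\infty e^{-at}b_\lambda(t)\,dt$.
This is a change of variables if $\lambda>0$, and it extends to $\lambda\in V$ by the identity theorem.

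Let
\[ B_y:=\sum_{j=1}^nb_{\lambda_j}-(n-2)b_{1/n},\qquad\kappa_y:=\sum_{k\ge1}\frac{B_y^{*k}}{k!}, \]
where $*$ is convolution on $[0,\infty)$.
Since $\sum_j\lambda_j=1$, there is $C(a)>0$, independent of $y$, such that with $e_u(a):=C(a)e^{-au}$,
\begin{equation}\label{eq:binet}
G_y(a)\prod_j\lambda_j^{1/2}=e_{\Phi(y)}(a)+\int_0^\infty\kappa_y(t)\,e_{\Phi(y)+t}(a)\,dt.
\end{equation}
Put $\delta:=h/\pi$.
The function $B_y(t)$ is jointly continuous and bounded by $n^2$.
Hence $\kappa_y(t)$ is jointly continuous, and
\[ |\kappa_y(t)|\le\bar\kappa(t):=\sum_{k\ge1}\frac{n^{2k}t^{k-1}}{k!(k-1)!},\qquad\int_0^\infty\bar\kappa(t)e^{-\delta t}\,dt=e^{n^2/\delta}-1. \]
For fixed $t$, we have $b_{\lambda(s)}(t)\to0$ as $|s|\to\infty$, so $\sup_{y\in S_\eps}|B_y(t)|\to0$ as $\eps\to0$.
We can therefore fix $\eps\in(0,1)$ such that
\begin{equation}\label{eq:small}
\int_0^\infty|\kappa_y(t)|e^{-\delta t}\,dt\le\exp\left(\int_0^\infty|B_y(t)|e^{-\delta t}\,dt\right)-1\le\frac12,\qquad y\in S_\eps.
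\end{equation}

{\it Step 2.} We invert \eqref{eq:binet}.
Fix $R>0$, let $\Omega_R:=\Omega\cap\{|\Im u|<R\}$, and take $x_0$ from Lemma \ref{lem:geometry} (iii).
For $u\in\Omega_R$, let $y(u)$ be the lexicographically smallest point of the compact set $\Phi^{-1}(u)$ if $\Re u<x_0$, and of $\Phi^{-1}(u)\cap S_\eps$ if $\Re u\ge x_0$.
This is a Borel map from $\Omega_R$ to $\Pi_0$.
Choose $N>0$ so large that $\int_0^\infty\bar\kappa(t)e^{-\delta t-N\min\{t,1\}}\,dt\le1/2$, and let
\[ v(u):=\exp\big(-\delta\Re u-N\min\{\Re u,x_0+1\}\big). \]
This weight is comparable to $e^{-\delta\Re u}$.
By \eqref{eq:small} if $\Re u\ge x_0$, and by the choice of $N$ otherwise,
\begin{equation}\label{eq:contract}
\int_0^\infty|\kappa_{y(u)}(t)|\,v(u+t)\,dt\le\frac12v(u),\qquad u\in\Omega_R.
\end{equation}

Let $\mathcal M$ be the Banach space of locally finite complex measures $\eta$ on $\Omega_R$ with norm $\int v\,d|\eta|<\infty$.
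Let $T\eta$ be the image of $\kappa_{y(u)}(t)\,\eta(du)\,dt$ under the map $(u,t)\mapsto u+t$ on $\Omega_R\times[0,\infty)$.
By Lemma \ref{lem:geometry} (ii) and \eqref{eq:contract}, $T$ is an operator on $\mathcal M$ of norm at most $1/2$.
Thus each $\eta\in\mathcal M$ equals $\eta'+T\eta'$ for some $\eta'$ with $\|\eta'\|_{\mathcal M}\le2\|\eta\|_{\mathcal M}$.
By \eqref{eq:binet},
\[ \mathcal L\eta(a):=\int e_u(a)\,\eta(du)=\int G_{y(u)}(a)\prod_j\lambda(y_j(u))^{1/2}\,\eta'(du). \]
The integrals converge absolutely because $a>1>\delta$.
For some constant $c$,
\[ \omega(y)\prod_j|\lambda_j|^{1/2}\le ce^{-h\|y\|_1/2}\le ce^{-\delta\Re\Phi(y)}. \]
It follows that $\mathcal L$ is a bounded operator from $\mathcal M$ to $\cE$.

{\it Step 3.} Taking for $\eta$ the unit mass at $u\in\Omega_R$, we see that $e_u\in\cE$ and that $e^{\delta\Re u}\|e_u\|$ is bounded on $\Omega_R$.
Suppose that $u$ lies inside a closed disc contained in $\Omega_R$.
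By the Cauchy integral formula, $e_u=\mathcal L\eta_u$, where $\eta_u$ is the measure $d\zeta/(2\pi i(\zeta-u))$ on the boundary circle.
The measure $\eta_u$ depends continuously on $u$ in the norm of $\mathcal M$.
Hence $u\mapsto e_u$ is continuous from $\Omega_R$ to $\cE$.

For $\Phi(y)\in\Omega_R$, the integral in \eqref{eq:binet} is now a Bochner integral in $\cE$.
Its integrand is continuous in $y$ and is dominated by a multiple of $\bar\kappa(t)e^{-\delta t}$.
So $G_y$ is continuous on $\Phi^{-1}(\Omega_R)$.
Since $R$ is arbitrary, the proof is complete.
\end{proof}

\section{Distributions with the same expectation curve}\label{sec:main}

Let $\cT$ be the Banach space of continuous functions $\varphi:\RR\to\CC$ with norm
$\|\varphi\|:=\sup_t(1+t^2)e^{-h|t|}|\varphi(t)|<\infty$.
By Proposition \ref{prop:key}, the Bochner integral
\[ A(\varphi_1,\dots,\varphi_n):=\int_{\Pi_0}G_y\prod_{j=1}^n\varphi_j(y_j)\,dy \]
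defines a symmetric $n$-linear map $A:\cT^n\to\cE$ of norm at most $\pi^{n-1}$.

For a finite signed measure $\sigma$ with compact support in $V$, let $\hat\sigma(t):=\int w^{\lambda(t)}\sigma(dw)$.
We call $\sigma$ {\it admissible} if $\hat\sigma\in\cT$.
We then write $\sigma$ for $\hat\sigma$ in the arguments of $A$, and we put $A(\sigma):=A(\sigma,\dots,\sigma)$.
By Lemma \ref{lem:MB}, \eqref{eq:decay} and Lemma \ref{lem:geometry} (i),
\begin{equation}\label{eq:A}
A(\sigma)(a)=\int M_{-1/a}\,d\sigma^{\otimes n}.
\end{equation}

\subsection{Remote pieces}

For $\varphi\in\cT$, let $\varphi^L(t):=e^{iLt}\varphi(t)$.
For a positive admissible measure $\tau$, let $\tau^L$ be $e^{-L/n}$ times the image of $\tau$ under $w\mapsto e^Lw$.
Then
\begin{equation}\label{eq:scale}
\widehat{\tau^L}=\hat\tau^L,\qquad A(\tau^L)=A(\tau),\qquad Q(\tau^L)=Q(\tau).
\end{equation}

\begin{Lem}\label{lem:RL}
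If $\varphi_1,\dots,\varphi_n\in\cT$ and $1\le k\le n-1$, then
\[ \lim_{L\to\infty}\|A(\varphi_1^L,\dots,\varphi_k^L,\varphi_{k+1},\dots,\varphi_n)\|=0. \]
\end{Lem}

\begin{proof}
This is the integral of $e^{iL(y_1+\dots+y_k)}$ against a fixed Bochner integrable function on $\Pi$.
The linear form $y_1+\dots+y_k$ is not identically zero on $\Pi$.
After approximation by simple functions, the assertion reduces to the scalar Riemann--Lebesgue lemma.
\end{proof}

Next we show that the norm of $\cE$ controls the cost, measured by $Q$, of producing a given function.

\begin{Lem}\label{lem:approx}
There is a constant $\Lambda$, depending only on $n$ and $h$, with the following property.
Every $f\in\cE$ is a limit in $\cE$ of finite sums $\sum_ls_lA(\tau_l)$, where the $\tau_l$ are positive admissible measures with $Q(\tau_l)\le1$, and the $s_l$ are real numbers with $\sum_l|s_l|\le\Lambda\|f\|$.
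\end{Lem}

\begin{proof}
Represent $f$ by a measure of total variation at most $2\|f\|$.
By Proposition \ref{prop:key}, the representation is a Bochner integral, so it can be approximated by finite sums.
Hence it suffices to treat $f=\zeta G_\xi/\omega(\xi)$, where $\xi\in\Pi_0$ and $|\zeta|=1$, with a bound on $\sum_l|s_l|$ which is independent of $\xi$ and $\zeta$.

For real $g_+,g_-\in C_c^\infty(\RR)$, let $\sigma(g_+,g_-)$ be the signed measure which equals $e^{-s/n}g_\pm(s)\,ds$ on the ray $\{e^{s\pm ih}:s\in\RR\}$.
With $e(t):=\exp(ih\lambda(t))$, its transform is $e(t)\tilde g_+(t)+e(t)^{-1}\tilde g_-(t)$.
Since $|e(t)|=e^{-ht}$, this measure is admissible.

Let $\zeta_1:=\zeta e^{h|\xi_1|}$ and $\zeta_j:=e^{h|\xi_j|}$ for $j\ge2$, and put
\[ b_{j,\pm}:=\pm\frac{\zeta_j\,e(\xi_j)^{\pm1}}{e(\xi_j)^2-e(\xi_j)^{-2}}. \]
We have $|e(t)^2-e(t)^{-2}|^2=4\sin^2(2h/n)+4\sinh^2(2ht)$.
So $|b_{j,\pm}|\le b$ for a constant $b$ depending only on $n$ and $h$.
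Fix $\chi\in C_c^\infty(\RR)$ with $\chi\ge0$ and $\int\chi^n\,ds=1$, and let $\chi_N(s):=N^{-1/n}\chi(s/N)$.
For $1\le j\le n$, let $\sigma_j:=\sigma(g_{j,+},g_{j,-})$, where
$g_{j,\pm}(s):=2\chi_N(s)\Re(b_{j,\pm}e^{-i\xi_js})$.
Then
\[ \hat\sigma_j(t)=N^{1-1/n}\Big(H_{j,1}(t)\,\tilde\chi(N(t-\xi_j))+H_{j,-1}(t)\,\tilde\chi(N(t+\xi_j))\Big), \]
where $H_{j,1}(t):=b_{j,+}e(t)+b_{j,-}e(t)^{-1}$ and $H_{j,-1}(t):=\overline{b_{j,+}}\,e(t)+\overline{b_{j,-}}\,e(t)^{-1}$.
Using $\overline{e(-t)}=e(t)^{-1}$, we find that
\[ H_{j,1}(\xi_j)=\zeta_j,\qquad H_{j,-1}(-\xi_j)=0,\qquad|H_{j,\pm1}(t)|\le2be^{h|t|}. \]

Now $A(\sigma_1,\dots,\sigma_n)$ is the sum over $\vartheta\in\{\pm1\}^n$ of
\[ \int_{\Pi_0}\Big(G_y\prod_jH_{j,\vartheta_j}(y_j)\Big)\Big(N^{n-1}\prod_j\tilde\chi(N(y_j-\vartheta_j\xi_j))\Big)dy. \]
The norm of the first factor is at most $\prod_je^{-h|y_j|}|H_{j,\vartheta_j}(y_j)|$, a bounded continuous function.
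Let $N\to\infty$.
If the point $(\vartheta_j\xi_j)_j$ is not in $\Pi$, the second factor tends to zero in $L^1(\Pi)$.
Otherwise the second factor is bounded in $L^1(\Pi)$, concentrates at that point, and has integral $(2\pi)^{n-1}$ by \eqref{eq:parseval}.
Therefore every term with some $\vartheta_j=-1$ tends to zero.
By Proposition \ref{prop:key}, the remaining term gives
\begin{equation}\label{eq:limit}
A(\sigma_1,\dots,\sigma_n)\to(2\pi)^{n-1}G_\xi\prod_j\zeta_j=(2\pi)^{n-1}f\quad\text{in }\cE.
\end{equation}

It remains to pass to positive measures.
Let $\sigma_0:=\sigma(2nb\chi_N,2nb\chi_N)$ and $\tau_\vartheta:=\sigma_0+\sum_{j=1}^n\vartheta_j\sigma_j$.
Then $0\le\tau_\vartheta\le2\sigma_0$, and by polarization,
\[ A(\sigma_1,\dots,\sigma_n)=\frac1{2^nn!}\sum_\vartheta\vartheta_1\cdots\vartheta_n\,A(\tau_\vartheta). \]
By Young's convolution inequality, for every $N$,
\[ Q(\tau_\vartheta)\le\int_\RR\left(8nb\int_s^\infty e^{-(s'-s)/n}\chi_N(s')\,ds'\right)^nds\le(8n^2b)^n. \]
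We divide each $\tau_\vartheta$ by $8n^2b$ and use \eqref{eq:limit}.
\end{proof}

\subsection{Families of measures}

We want to treat all initial distributions at the same time.
For a family $x=(x_\iota)_{\iota\in I}$ in a Banach space, let
\[ [x]:=\inf\Big\{\sum_{k\ge1}\|v_k\|:\ x_\iota=\sum_{k\ge1}t_k(\iota)v_k\text{ for all }\iota,\ \text{ with }t_k:I\to[-1,1]\Big\}\in[0,\infty]. \]
Then $\|x_\iota\|\le[x]$ and $[x+x']\le[x]+[x']$.
For a bounded real function $t$ on $I$, we have $[tx]\le\sup|t|\cdot[x]$.
If $I$ is partitioned into countably many sets, then $[x]$ is at most the sum of the corresponding quantities for the restrictions of $x$.

We call a family $\sigma=(\sigma_\iota)_{\iota\in I}$ in $\cP(W)$ {\it tame} if its members are supported in a common compact set and $[\hat\sigma]<\infty$ in $\cT$.
In that case $[A(\sigma)]\le\pi^{n-1}[\hat\sigma]^n<\infty$, by multilinearity.

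\begin{Lem}\label{lem:tame}
Let $K'$ be a compact subset of $W\cap\{|\arg w|<h\}$.
Then the family of all elements of $\cP(K')$ is tame.
\end{Lem}

\begin{proof}
Choose $\eta>0$ such that $|\arg w|\le h-3\eta$ on $K'$.
Partition $K'$ into finitely many Borel sets $K_l$, with points $w_l\in K_l$ such that $|\log w-\log w_l|\le\eta$ on $K_l$.
For $\sigma\in\cP(K')$,
\[ \hat\sigma(t)=\sum_l\sum_{k\ge0}\left(\int_{K_l}\Big(\frac{\log w-\log w_l}\eta\Big)^k\sigma(dw)\right)\frac{(\eta\lambda(t))^k}{k!}\,w_l^{\lambda(t)}. \]
The real and imaginary parts of the integrals lie in $[-1,1]$.
Since $|\eta\lambda|^k/k!\le2^{-k}e^{2\eta|\lambda|}$, the functions of $t$ have norm $O(2^{-k})$ in $\cT$.
\end{proof}

\begin{Lem}\label{lem:step}
Let $\sigma$ be a tame family indexed by $I$, and let $\eps\in(0,1)$.
Let $\tau_1,\dots,\tau_N$ be positive admissible measures with $Q(\tau_l)\le1$, and let $c_1,\dots,c_N:I\to[0,\infty)$ be bounded.
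Then there is a tame family $\sigma'$ such that, for all $\iota\in I$,
\[ \sigma'_\iota\ge(1-\eps)\sigma_\iota,\qquad Q(\sigma'_\iota)\le Q(\sigma_\iota)+\sum_lc_l(\iota)+\eps, \]
and $\big[A(\sigma')-A(\sigma)-\sum_lc_lA(\tau_l)\big]\le\eps$.
\end{Lem}

\begin{proof}
We can add the measures one at a time, with $\eps/N$ in place of $\eps$.
So let $N=1$, and drop the index $l$.
Let $r(\iota):=c(\iota)^{1/n}\tau^L(\CC)$, which tends to zero uniformly as $L\to\infty$, and let
\[ \sigma'_\iota:=(1-r(\iota))\,\sigma_\iota+c(\iota)^{1/n}\tau^L. \]
For large $L$, the support of $\tau^L$ lies in $W$, the family $\sigma'$ is tame, and the first inequality holds.
Choose $R$ such that all $\sigma_\iota$ are supported in $\{|w|\le R\}$.
By \eqref{eq:scale},
\[ Q(\sigma'_\iota)\le\int_0^R\big(\sigma_\iota(|w|>t)+r(\iota)\big)^ndt+c(\iota)Q(\tau), \]
which gives the second inequality for large $L$.

Again by \eqref{eq:scale}, the family $A(\sigma')-A(\sigma)-cA(\tau)$ equals
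\[ \big((1-r)^n-1\big)A(\sigma)+\sum_{k=1}^{n-1}\binom nk(1-r)^{n-k}c^{k/n}A(\underbrace{\tau^L,\dots,\tau^L}_k,\sigma,\dots,\sigma). \]
The first term tends to zero in $[\,\cdot\,]$.
Write $\hat\sigma=\sum_jt_j\varphi_j$ with $|t_j|\le1$ and $\sum_j\|\varphi_j\|<\infty$.
Then
\[ \big[A(\tau^L,\dots,\tau^L,\sigma,\dots,\sigma)\big]\le\sum_{j_1,\dots,j_{n-k}}\big\|A(\hat\tau^L,\dots,\hat\tau^L,\varphi_{j_1},\dots,\varphi_{j_{n-k}})\big\|. \]
This tends to zero by Lemma \ref{lem:RL} and dominated convergence.
\end{proof}

\subsection{The iteration}

We now prove the main result.
The choice $K=[-R,R]$ gives the statement in the Introduction.
Other choices of $K$ allow Cauchy distributions among the $\mu$.

\begin{Thm}\label{thm:main}
Let $n\ge3$ and $\alpha\in\HH$, and let $K$ be a non-empty compact subset of $\overline\HH$.
Then there is a function $m:(-1,0)\to\HH$ with the following property.
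For every mixture $\mu=\int_KP_\gamma\,\eta(d\gamma)$ with $\eta\in\cP(K)$, and every $\eps\in(0,1)$, there is $\nu\in\cP_n$ such that
\[ \nu\ge(1-\eps)\mu\qquad\text{and}\qquad m_\nu(p)=m(p)\ \text{ for all }p\in(-1,0). \]
\end{Thm}

\begin{proof}
Let $K':=-i(K+\alpha)\subset W$, and choose $h<\pi/2$ such that $|\arg w|<h$ on $K'$.
Let $I:=\cP(K')$.
The mixtures $\mu$ in the statement are the measures $\nu_\iota$, $\iota\in I$, of Lemma \ref{lem:sweep}.

We use the index set $I\times\{1,2,\dots\}$, whose second coordinate $d$ records the accuracy.
Let $\sigma^0_{\iota,d}:=\iota$ and $f_0:=0$.
By Lemma \ref{lem:tame}, we can choose a finite $D>\max\{1,[A(\sigma^0)]\}$.
We construct functions $f_k\in\cE$ and families $\sigma^k=(\sigma^k_{\iota,d})$, tame for each fixed $d$, such that for all $k\ge0$,
\begin{gather}
[A(\sigma^k)-f_k]<D2^{-k},\label{eq:a}\\
\sigma^{k+1}_{\iota,d}\ge(1-2^{-k-d-3})\,\sigma^k_{\iota,d},\label{eq:b}\\
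Q(\sigma^{k+1}_{\iota,d})\le Q(\sigma^k_{\iota,d})+(2\Lambda D+1)2^{-k}.\label{eq:c}
\end{gather}

Suppose that $\sigma^k$ and $f_k$ satisfy \eqref{eq:a}.
Expand $A(\sigma^k)-f_k$ as in the definition of $[\,\cdot\,]$, keep finitely many terms, and apply Lemma \ref{lem:approx} to each of them.
We obtain finitely many positive admissible measures $\tau_l$ with $Q(\tau_l)\le1$, numbers $s_l\ge0$, and functions $t_l(\iota,d)\in[-1,1]$, such that
\[ \sum_ls_l\le\Lambda D2^{-k},\qquad\Big[A(\sigma^k)-f_k-\sum_ls_lt_lA(\tau_l)\Big]<D2^{-k-2}. \]
Here the signs of the coefficients have been absorbed into the $t_l$.
For each $d$, apply Lemma \ref{lem:step} to $(\sigma^k_{\iota,d})_{\iota\in I}$, with $\eps=2^{-k-d-3}$ and
\[ c_l:=s_l(1-t_l)\in[0,2s_l]. \]
This defines $\sigma^{k+1}$ and gives \eqref{eq:b} and \eqref{eq:c}.
Let $f_{k+1}:=f_k+\sum_ls_lA(\tau_l)$.
Then
\begin{align*}
A(\sigma^{k+1})-f_{k+1}={}&\Big(A(\sigma^{k+1})-A(\sigma^k)-\sum_lc_lA(\tau_l)\Big)\\
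&+\Big(A(\sigma^k)-f_k-\sum_ls_lt_lA(\tau_l)\Big).
\end{align*}
Hence $[A(\sigma^{k+1})-f_{k+1}]\le\sum_{d\ge1}2^{-k-d-3}+D2^{-k-2}<D2^{-k-1}$.
This completes the induction.

Fix $(\iota,d)$ and omit it from the notation.
By \eqref{eq:b}, $\sigma^k$ converges in total variation to some $\sigma^\infty\in\cP(W)$, and $\sigma^\infty\ge(1-2^{-d})\sigma^k$ for every $k$.
By \eqref{eq:c} and Fatou's lemma, $Q(\sigma^\infty)<\infty$.
So $M_{-1/a}$ is integrable with respect to $(\sigma^\infty)^{\otimes n}$, by Lemma \ref{lem:size}.
The densities $d\sigma^k/d\sigma^\infty$ are at most $2$ and tend to $1$ in measure.
By dominated convergence, \eqref{eq:A} and \eqref{eq:a},
\[ \int M_{-1/a}\,d(\sigma^\infty)^{\otimes n}=\lim_{k\to\infty}A(\sigma^k)(a)=\lim_{k\to\infty}f_k(a),\qquad a>1. \]
The right-hand side does not depend on $(\iota,d)$.
Let $m(p):=i\lim_kf_k(-1/p)$.
By Lemma \ref{lem:sweep}, $\nu:=\nu_{\sigma^\infty}$ belongs to $\cP_n$ and $m_\nu=m$.
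Finally $\nu\ge(1-2^{-d})\nu_\iota$, and we take $d$ with $2^{-d}\le\eps$.
\end{proof}

\begin{Cor}
Let $n\ge3$.
For any $\mu_1,\mu_2\in\cP(\RR)$ and $\eps>0$, there are $\nu_1,\nu_2\in\cP_n$ such that $\nu_j$ is within $\eps$ of $\mu_j$ in total variation and $m_{\nu_1}=m_{\nu_2}$ on $(-1,0)$.
\end{Cor}

\begin{proof}
Condition $\mu_1$ and $\mu_2$ on a large compact interval $K$ and apply Theorem \ref{thm:main}.
\end{proof}

\section{The moment of order $1/n$}\label{sec:rigid}

We return to $n\ge2$.
The distributions in Theorem \ref{thm:main} lie in $\cP_n$, so they have all moments of order less than $1/n$.
We show that the order $1/n$ cannot be reached.
As in the proof of L\'evy's continuity theorem, we control the tails by the behaviour of a transform near the origin.
For $z\in\HH^n$ and $-1<p<0$, let
\[ r_p(z):=M_p(|z|)/M_0(|z|)\in(0,1]. \]

\begin{Lem}\label{lem:ratio}
As $p\uparrow0$, $\ \sup_{z\in\HH^n}|M_p(z)/M_0(z)-r_p(z)|\to0$.
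\end{Lem}

\begin{proof}
Let $\theta_j:=\arg z_j$ and $q_j:=|z_j|^p/\sum_k|z_k|^p$.
Then $M_p(z)=M_p(|z|)(\sum_jq_je^{ip\theta_j})^{1/p}$.
Hence, uniformly in $z$,
\[ \frac{M_p(z)}{M_0(z)}=r_p(z)\exp\Big(i\sum_j(q_j-1/n)\theta_j+O(|p|)\Big),\qquad r_p(z)=\Big(\prod_jnq_j\Big)^{1/(n|p|)}. \]
Let $\eta>0$.
If $\max_j|q_j-1/n|\le\eta$, the exponential is within $n\pi\eta+O(|p|)$ of $1$.
Otherwise $\prod_jnq_j$ is bounded by a constant less than $1$ which depends only on $n$ and $\eta$, and so $r_p(z)\to0$ uniformly.
\end{proof}

\begin{Thm}\label{thm:rigid}
Let $n\ge2$ and $\alpha\in\HH$.
Let $\mu\in\cP(\RR)$ satisfy $\int|x|^{1/n}\mu(dx)<\infty$, and let
$\cF:=\{\nu\in\cP_n:m_\nu=m_\mu\text{ on }(-1,0)\}$.
Then
\begin{equation}\label{eq:UI}
\lim_{R\to\infty}\sup_{\nu\in\cF}\int_{|x|>R}|x|^{1/n}\,\nu(dx)=0,
\end{equation}
and $\cF$ is compact in the topology of weak convergence.
\end{Thm}

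\begin{proof}
We evaluate $M_p$ and $r_p$ at $(X_1+\alpha,\dots,X_n+\alpha)$, and we write $E_\nu$ for the expectation when the $X_j$ have distribution $\nu$.
By Lemma \ref{lem:size}, $|M_p/M_0|$ is bounded uniformly for $-1/2\le p<0$.
Also $M_p\to M_0$ pointwise as $p\uparrow0$.
Hence $m_\mu(p)\to m_0:=E_\mu[M_0]$.

If $|X_2|,\dots,|X_n|\le R$, then $\arg M_0$ stays in a compact subinterval of $(0,\pi)$, whatever $X_1$ is.
On this event, for some $c_R>0$,
\begin{equation}\label{eq:lower}
\Im M_0\ge c_R|X_1+\alpha|^{1/n}.
\end{equation}
Let $\nu\in\cF$.
Since $\Im M_p\ge0$, Fatou's lemma gives $E_\nu[\Im M_0]\le\Im m_0$.
By \eqref{eq:lower}, $\nu$ has a finite moment of order $1/n$.
Therefore $E_\nu[(X_1+\alpha)^{1/n}]^n=E_\nu[M_0]=m_0$.
The variable $(X_1+\alpha)^{1/n}$ lies in a sector of opening $\pi/n$.
As in \cite[Proposition A.1]{OO}, this implies
\[ E_\nu[|X_1+\alpha|^{1/n}]\le|m_0|^{1/n}/\cos(\pi/(2n)). \]
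So $E_\nu[|M_0|]$ is bounded on $\cF$, and $\cF$ is tight.
Fix $R$ with $\nu([-R,R])\ge1/2$ for all $\nu\in\cF$.

By Lemma \ref{lem:ratio}, uniformly in $\nu\in\cF$,
\[ E_\nu[(1-r_p)\Im M_0]=\Im(m_0-m_\mu(p))+o(1)\to0,\qquad p\uparrow0. \]
Given $\eps>0$, fix $p$ such that the left-hand side is at most $\eps$ on $\cF$.
By \eqref{eq:size2}, there is $R'$ such that $r_p\le1/2$ whenever $|X_1|>R'$ and $|X_2|,\dots,|X_n|\le R$.
The integrand $(1-r_p)\Im M_0$ is non-negative, so \eqref{eq:lower} gives
\[ 2^{-n}c_R\int_{|x|>R'}|x+\alpha|^{1/n}\,\nu(dx)\le\eps,\qquad\nu\in\cF. \]
This proves \eqref{eq:UI}.

Suppose that $\nu_k\in\cF$ converge weakly to $\nu$.
By \eqref{eq:UI}, $\nu\in\cP_n$ and $|M_0|$ is uniformly integrable with respect to the measures $\nu_k^{\otimes n}$.
For each $p\in(-1,0)$, the function $M_p$ is continuous and is bounded by a multiple of $|M_0|$.
Hence $m_\nu(p)=\lim_km_{\nu_k}(p)=m_\mu(p)$.
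Thus $\cF$ is closed as well as tight.
\end{proof}

\begin{Cor}
Suppose that the set $K$ in Theorem \ref{thm:main} has at least two points, and let $m$ be any function with the property stated there.
Then every $\nu\in\cP_n$ with $m_\nu=m$ satisfies $\int|x|^{1/n}\nu(dx)=\infty$.
\end{Cor}

\begin{proof}
Otherwise the set of distributions with curve $m$ is weakly closed, and so it contains $P_\gamma$ for every $\gamma\in K$.
But the curve of $P_\gamma$ is the constant $\gamma+\alpha$, by Lemma \ref{lem:sweep}.
\end{proof}

\section{Samples of size two}\label{sec:two}

For $n=2$, the function $\Phi$ is real and Section \ref{sec:kernel} does not apply.
We use instead the fact that multiplication by a unimodular function does not change an autocorrelation.
The same kind of ambiguity lies behind the examples on ratios in \cite{Laha,Steck}.

\begin{Thm}\label{thm:two}
Let $n=2$, $\alpha,\gamma\in\HH$ and $\eps\in(0,1)$.
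Then there is a probability density $f$ on $\RR$, which is not a Cauchy density, such that $|f/f_\gamma-1|\le\eps$ on $\RR$ and
\[ E\left[\left(\frac{(X_1+\alpha)^p+(X_2+\alpha)^p}2\right)^{1/p}\right]=\gamma+\alpha,\qquad-1\le p<0, \]
for independent $X_1,X_2$ with density $f$.
\end{Thm}

\begin{proof}
Let $\beta:=\gamma+\alpha$, and choose $r>1$ with $\Im\beta>r^2\Im\alpha$.
For small $\kappa>0$, consider the Blaschke factor
\[ B(x):=\frac{x+\kappa}{1+\kappa x}=\sum_{k\ge0}B_kx^k,\qquad B_0=\kappa,\quad B_k=(1-\kappa^2)(-\kappa)^{k-1}\ \ (k\ge1). \]
Since $|B|=1$ on the unit circle, the sum $\sum_{j-k=d}B_jB_k$ equals $1$ for $d=0$ and vanishes for every other integer $d$.
Let
\[ b:=B(1/r),\qquad c_k:=B_kr^{-k}/b,\qquad\gamma_k:=b^2r^{2k}\beta-\alpha,\qquad f:=\sum_{k\ge0}c_kf_{\gamma_k}. \]
As $\kappa\to0$, we have $b\to1/r$, $c_1\to1$ and $\gamma_1\to\gamma$.
Uniformly in $k$ and in small $\kappa$, both $\Im\gamma_k$ and $|\gamma_k|$ are comparable to $r^{2k}$.
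Hence
\[ \frac{f_{\gamma_k}}{f_\gamma}\le\frac{\Im\gamma_k}{\Im\gamma}\left(1+\frac{|\gamma_k-\gamma|}{\Im\gamma_k}\right)^2=O(r^{2k}),\qquad\sum_{k\ne1}|c_k|\frac{f_{\gamma_k}}{f_\gamma}=O(\kappa), \]
and $c_1f_{\gamma_1}/f_\gamma\to1$ uniformly on $\RR$.
Since $\sum_kc_k=1$, for small $\kappa$ the function $f$ is a probability density with $|f/f_\gamma-1|\le\eps$.
It extends to a meromorphic function with a pole at each $\gamma_k$, so it is not a Cauchy density.

The power mean is integrable under $P_\gamma^{\otimes2}$.
For $p>-1$ this follows from Lemma \ref{lem:size}.
For $p=-1$ it follows from the integrability of $((1+|x_1|)(1+|x_2|)(1+|x_1+x_2|))^{-1}$ on $\RR^2$.
As $\sum_k|c_k|f_{\gamma_k}/f_\gamma$ is bounded, we can integrate term by term.
By \eqref{eq:poisson} and homogeneity, the expectation equals
\[ \sum_{j,k}c_jc_k\,M_p(b^2r^{2j}\beta,\,b^2r^{2k}\beta)=\beta\sum_{j,k}B_jB_k\,M_p(r^{j-k},r^{k-j})=\beta M_p(1,1)=\beta. \qedhere \]
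\end{proof}

\begin{Rem}
(i) For $n=2$, invariance in the power therefore does not characterize the Cauchy distribution, and the set $\cF$ in Theorem \ref{thm:rigid} need not be a single point.\\
(ii) For $n\ge3$, we do not know whether $\cF$ is always a single point, even when $\mu$ is a Cauchy distribution.\\
(iii) Theorem \ref{thm:main} makes no claim for $p=-1$, where the upper bound in \eqref{eq:size1} is not available.
\end{Rem}

\appendix
\section{Powers larger than one}

The Poincar\'e distribution with parameters $\beta\in\HH$ and $D>0$ has a density proportional to
\[ \exp\left(-\frac{D|z-\beta|^2}{\Im z\,\Im\beta}\right)\frac1{(\Im z)^2},\qquad z\in\HH. \]
In the notation of \cite{OO}, $D=\sqrt{ac-b^2}$ and $\beta=(-b+iD)/a$.
For i.i.d.\ variables $Z_j$ with this distribution, \cite[Theorem 5.4]{OO} gives $E[M_p(Z_1,\dots,Z_n)]=\beta$ if $0<|p|\le1$.
We show that the upper end of this range is exact for all parameters.
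We put $0^{1/p}:=0$.

\begin{Prop}
For every $n\ge2$, $p>1$, $\beta\in\HH$ and $D>0$,
\[ \Re E[M_p(Z_1,\dots,Z_n)]>\Re\beta. \]
\end{Prop}

\begin{proof}
The expectation exists, because $|M_p(z)|\le\max_j|z_j|$ and $Z_1$ is integrable \cite[Lemma 5.5]{OO}.
Let $v(w):=\Re w^{1/p}$.
This function is continuous on $\CC$ and harmonic off $(-\infty,0]$.
For $w=re^{i\theta}$ with $\theta$ near $\pi$, it is the maximum of the two harmonic functions $r^{1/p}\cos(\theta/p)$ and $r^{1/p}\cos((2\pi-\theta)/p)$, which cross at $\theta=\pi$.
Its means over circles around $0$ are positive.
So $v$ is subharmonic on $\CC$, and it is not harmonic near any negative number.

For any $s\in\CC$, the map $z\mapsto(z^p+s)/n$ is locally biholomorphic on $\HH$.
It takes negative values, since the range of $z^p$ contains a sector around the negative axis.
Hence $v((z^p+s)/n)$ is subharmonic and not harmonic on $\HH$.
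The variable $(Z_1-\beta)/(Z_1-\bar\beta)$ has a positive radial density on the unit disc.
Circular means of a subharmonic function are non-decreasing in the radius, and they are constant only if the function is harmonic.
Therefore
\[ E[v((Z_1^p+s)/n)]>v((\beta^p+s)/n). \]
Replacing $Z_1,\dots,Z_n$ by $\beta$ one after another, we obtain $\Re E[M_p(Z_1,\dots,Z_n)]>v(\beta^p)$.
Finally $v(\beta^p)\ge\Re\beta$, because $|\arg(\beta^p)|\le p\arg\beta$.
\end{proof}

\end{document}
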